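\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title[Risk Aversion and Uncertain Market Impact]{Sharp Risk-Aversion Thresholds for Preferring Uncertain Market Impact in a Black--Scholes Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91G80; Secondary 60E15, 60G51, 93E20.}
\keywords{Optimal execution, uncertain market impact, relative risk aversion, convex order, exponential functional}

\begin{abstract}
In the execution model of Ishitani and Kato, the impact of selling on the log price is a convex function of the speed multiplied by the increments of a subordinator. We ask which risk-averse traders prefer this noise to a deterministic impact with the same mean. The market is of Black--Scholes type with non-positive log drift. We show that noise never hurts a trader who follows a deterministic schedule of constant or increasing speed if and only if her relative risk aversion nowhere exceeds $3/2$. This holds for every volatility. If she optimizes over all adapted strategies and the unaffected price is a non-constant supermartingale, the sharp threshold over all convex impact functions is $3/2$ for zero volatility and $1$ for positive volatility. The main tool is an inequality for integrals of geometric Brownian motion. It also shows that $(t^{-1}\int_0^te^{B_r}dr)^{-1/2}$ increases with $t$ in the convex order.
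\end{abstract}

\maketitle

\section{Introduction}

A trader who liquidates a large position pushes the price down, and she seldom knows in advance by how much. Ishitani and Kato \cite{IK1} incorporated this uncertainty about market impact (MI) into the execution model of \cite{Kato}. They multiplied the impact of each trade by an independent random factor and passed to continuous time. In the limit, selling at speed $\zeta_r$ lowers the log price by $g(\zeta_r)dL_r$, where $g$ is convex and $L$ is a subordinator.

Compare this market with the one in which $L_r$ is replaced by its mean. The noise makes the proceeds riskier. It also raises their expectation, because the price is a convex function of the log price. The sequel \cite{IK2} observes that a risk-neutral trader therefore gains from the noise. It also solves the risk-averse problem for linear $g$ and a supermartingale price, where one can escape the jumps of $L$ by selling very fast, and it leaves risk aversion with nonlinear $g$ for later study. The explicit solution in \cite[Section 5.3]{KatoS} is again risk-neutral.

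In this paper we ask \emph{how risk-averse a trader can be and still never lose from the noise}, whatever its law, the MI function and the size of her position. We answer the question in a Black--Scholes market.

The following heuristic indicates what to expect. Let $R$ be the relative risk aversion, and let a small centered shock hit the log price when a fraction $\theta$ of the final wealth is still to be earned. The expected utility changes in proportion to $\theta(1-R\theta)$. If $R\le1$, every shock is welcome, and Jensen's inequality turns this into a proof. If $R>1$, early shocks can be harmful while late ones are beneficial. For a small order sold at constant speed, $\theta$ is nearly uniform, and the net effect is $\frac12-\frac R3$.

Our main result is that the resulting constant $3/2$ is valid without any smallness assumption. It applies to all deterministic schedules with non-decreasing speed, for jumps and positions of any size and for any volatility, as long as the log price has no upward drift. For $R>1$ the utility is not a convex functional of the noise, so early losses must be set against late gains. We do this by an integration by parts in time, with an explicit multiplier that depends on both past and future proceeds. We then find the sharp thresholds for a fully optimizing trader. Their sharpness comes from an expansion of the risk-averse value function for small orders.

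Relative risk aversion $3/2$ corresponds to the utility $-w^{-1/2}$, and this power is known to be special. Bougerol's identity \cite{Bou} implies that $\E[(\int_0^te^{\sigma B_r}dr)^{-1/2}]=t^{-1/2}$ for every $\sigma$, and Palmowski, Sariev and Savov \cite{PSS} extended this equality to symmetric L\'evy processes. We need inequalities, for one-sided jumps, varying speeds and general utilities. The Brownian case of our inequality strengthens Bougerol's equality to a monotonicity in the convex order. This is a counterpart of the theorem of Carr, Ewald and Xiao \cite{CEX} on $t^{-1}\int_0^te^{B_r-r/2}dr$; see also \cite{BY}.

Section \ref{sec_model} describes the model and states the results. Section \ref{sec_proofs} gives the proofs, and Section \ref{sec_end} lists some remaining questions.

\section{The Model and Main Results}\label{sec_model}

We use the continuous-time model of \cite{IK1} with constant coefficients. An \emph{MI function} is a function $g(\zeta)=\int_0^\zeta h(v)dv$, where $h:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing. A \emph{noise} is a subordinator $L$, with drift $\gamma\ge0$ and L\'evy measure $\nu$, such that $\int(z+z^2)\nu(dz)<\infty$. We write
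\[
\tilde\gamma=\E[L_1]=\gamma+\int z\,\nu(dz),\qquad \|\nu\|_2^2=\int z^2\nu(dz),\qquad \bar L_r=\tilde\gamma r .
\]
The noise is independent of a standard Brownian motion $B$.

Fix a horizon $t\in(0,1]$ and constants $\mu,\sigma\ge0$, and put $\tilde\mu=\mu-\sigma^2/2$. The set $\mathcal A_t(\varphi)$ of admissible strategies consists of the bounded, non-negative, c\`agl\`ad processes $\zeta$ that are adapted to the completed filtration of $(B,L)$ and satisfy $\int_0^t\zeta_rdr\le\varphi$. The price, the cash and the holdings are
\begin{gather*}
S_r=s\exp\Big(-\mu r+\sigma B_r-\int_0^rg(\zeta_v)dL_v\Big),\\
W_r=w+\int_0^r\zeta_vS_vdv,\qquad \varphi_r=\varphi-\int_0^r\zeta_vdv ,
\end{gather*}
where $w,\varphi,s>0$.

Let $\mathcal U$ be the set of $U\in C^2((0,\infty))$ with $U'>0$ and $U''\le0$. The relative risk aversion of $U$ is $R_U(y)=-yU''(y)/U'(y)$. Define
\[
J(\zeta;L)=\E[U(W_t)],\qquad V_t(w,\varphi,s;U)=\sup_{\zeta\in\mathcal A_t(\varphi)}J(\zeta;L).
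\]
Since $W_t\ge w>0$, this is, up to an additive constant, the value function of \cite{IK1} for the utility $U(w\vee\cdot)-U(w)$. Let $\bar V_t$ be the value function for the deterministic noise $\bar L$. Its strategies are adapted to $B$ alone.

A deterministic strategy is an \emph{accelerating schedule} if, for some $\tau\in(0,t]$, it is non-decreasing on $[0,\tau]$ and zero afterwards. It is a \emph{TWAP schedule} (time-weighted average price) if it is moreover constant on $[0,\tau]$.

\begin{theorem}\label{thm_schedule}
Let $\mu,\sigma\ge0$ and $U\in\mathcal U$.
\begin{itemize}
\item[(i)] Suppose that $R_U\le3/2$ on $(0,\infty)$. Let $L^0,L^1$ be noises with the same mean and with L\'evy measures $\nu_0,\nu_1$. Then
\[
J(\zeta;L^0)\le J(\zeta;L^1)
\]
for all MI functions and all $w,s>0$, in each of the following cases:
\begin{itemize}
\item[(a)] $\zeta$ is an accelerating schedule, and $\nu_0((x,\infty))\le\nu_1((x,\infty))$ for all $x>0$;
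\item[(b)] $\zeta$ is a TWAP schedule, and for all $x>0$,
\[
\Delta(x):=\int(z-x)^+\nu_1(dz)-\int(z-x)^+\nu_0(dz)\ge0 .
\]
\end{itemize}
In particular, $J(\zeta;\bar L)\le J(\zeta;L)$ for every noise $L$ and every accelerating schedule $\zeta$.
\item[(ii)] Suppose that $R_U(y)>3/2$ for some $y$. Then for every MI function $g\not\equiv0$ there are a noise $L$, a TWAP schedule $\zeta$ and $w,s>0$ such that $J(\zeta;L)<J(\zeta;\bar L)$.
\end{itemize}
\end{theorem}

\begin{remark}
The condition in (b) is the infinitesimal form of the convex order between $L^0$ and $L^1$. An example of (a) is the family of noises
\begin{equation}\label{Ldelta}
L^{(\delta)}=\bar L+\delta(L-\bar L),\qquad 0\le\delta\le1 .
\end{equation}
Thus $J(\zeta;L^{(\delta)})$ is non-decreasing in $\delta$ if $R_U\le3/2$ and $\zeta$ is accelerating. Taking $U(y)=-y^{-1/2}$ and letting $w\downarrow0$, we also obtain
\[
\E\Big[\Big(\int_0^te^{\sigma B_r-L_r}dr\Big)^{-1/2}\Big]\le
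\E\Big[\Big(\int_0^te^{\sigma B_r-\tilde\gamma r}dr\Big)^{-1/2}\Big].
\]
\end{remark}

Next we let the trader optimize in both markets. The hypothesis below says that the unaffected price is a non-constant supermartingale.

\begin{theorem}\label{thm_value}
Assume $\mu>0$ and $\tilde\mu\ge0$. Put $R^*=3/2$ if $\sigma=0$, and $R^*=1$ if $\sigma>0$. For $U\in\mathcal U$ the following are equivalent.
\begin{itemize}
\item[(i)] $V_t(w,\varphi,s;U)\ge\bar V_t(w,\varphi,s;U)$ for all MI functions, all noises and all $w,\varphi,s>0$.
\item[(ii)] $R_U\le R^*$ on $(0,\infty)$.
\end{itemize}
\end{theorem}

To prove that (i) implies (ii), we must bound the gain from reacting to the noise. We do so for an order that is small for the market but not for the trader. Fix a book value $y>0$ of her total wealth and the fraction $\theta_0\in(0,1)$ of it that is held in the security. We consider the initial states
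\begin{equation}\label{small}
(w,\varphi,s)=\big((1-\theta_0)y,\ \varepsilon,\ \theta_0y/\varepsilon\big),\qquad\varepsilon\downarrow0 .
\end{equation}
For $\theta\in[0,1)$ and $\zeta\ge0$ define the cost rate
\begin{align*}
\kappa(y,\theta,\zeta)={}&\tilde\mu\theta+\tfrac12\sigma^2R_U(y)\theta^2+\gamma g(\zeta)\theta\\
&+\int\frac{U(y)-U\big(y(1-\theta+\theta e^{-g(\zeta)z})\big)}{yU'(y)}\,\nu(dz).
\end{align*}

\begin{theorem}\label{thm_small}
Let $U\in\mathcal U$ and $R=R_U(y)$. Assume $\tilde\mu\ge0$ and $\tilde\mu+\sigma^2R>0$, and take the initial state \eqref{small}.
\begin{itemize}
\item[(i)] For every MI function and every noise,
\[
V_t=U(y)-\varepsilon\,\frac{yU'(y)}{\theta_0}\int_0^{\theta_0}\inf_{\zeta>0}\frac{\kappa(y,\theta,\zeta)}{\zeta}\,d\theta+o(\varepsilon).
\]
\item[(ii)] Suppose also that $\nu\ne0$ and that $h$ is strictly increasing and unbounded. For $\theta>0$ let $\hat\zeta(\theta)>0$ be the unique solution of
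\begin{equation}\label{speed}
\tilde\gamma\,\big(\zeta h(\zeta)-g(\zeta)\big)=\lambda(\theta):=\tilde\mu+\tfrac12\sigma^2R\theta .
\end{equation}
If $V^{(\delta)}_t$ is the value function for the noise \eqref{Ldelta}, then
\begin{equation}\label{double}
\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}\frac{V^{(\delta)}_t-\bar V_t}{\varepsilon\delta^2}
=\frac{yU'(y)\|\nu\|_2^2}{2\theta_0}\int_0^{\theta_0}\frac{g(\hat\zeta(\theta))^2}{\hat\zeta(\theta)}\,\theta(1-R\theta)\,d\theta .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
Formula \eqref{double} explains the two values of $R^*$. If $\sigma=0$, then $\hat\zeta$ is constant and the limit is negative exactly when $R\theta_0>3/2$. In particular, the constant $3/2$ is already sharp for the quadratic MI and Gamma noise studied in \cite{IK2}. If $\sigma>0$, price risk makes a risk-averse trader sell faster at the start, which is when noise is harmful. For example, let $\tilde\mu=0$ and $g(\zeta)=\alpha\zeta^p$ with $\alpha>0$, $p>1$. Then the limit is negative exactly when
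\[
R\theta_0>\frac{5p-1}{4p-1},
\]
and the right side is $9/7$ for quadratic MI. To reach the threshold $1$ we shall use MI functions that are almost linear at high speeds.
\end{remark}

The inequality behind Theorem \ref{thm_schedule} also gives a statement about Brownian motion alone.

\begin{theorem}\label{thm_convex}
Let $M_T=\big(T^{-1}\int_0^Te^{B_r}dr\big)^{-1/2}$. For every convex function $\chi$ on $(0,\infty)$, the expectation $\E[\chi(M_T)]$ is non-decreasing in $T>0$.
\end{theorem}

The model of \cite{IK1} allows the log price $X$ to have a bounded Lipschitz drift $b(X_r)$ in place of $-\mu$. In that generality there is no threshold at all.

\begin{proposition}\label{prop_drift}
There are a bounded Lipschitz function $b\le0$, an MI function and a noise such that $V_1(w,1,1;U)<\bar V_1(w,1,1;U)$ for the dynamics $dX_r=b(X_r)dr-g(\zeta_r)dL_r$ and the risk-neutral utility $U(y)=y$.
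\end{proposition}

So even the risk-neutral comparison in \cite[Proposition 4.1]{IK2} needs some restriction on the coefficients, such as the one made here.

\section{Proofs}\label{sec_proofs}

We first prove an inequality for Brownian motion with deterministic weights. Theorem \ref{thm_schedule} follows from it by interpolating between the two noises. We then prove Theorem \ref{thm_small} and deduce Theorem \ref{thm_value}. The letter $K$ denotes finite constants that may change from line to line.

\subsection{Preliminaries}

Let $\tau>0$ and let $\rho$ be a bounded non-negative Borel function on $[0,\tau]$. Define the cash flow, the accrued proceeds and the future proceeds by
\begin{equation}\label{AFC}
C_r=\rho_re^{\sigma B_r},\qquad A_r=\int_0^rC_vdv,\qquad F_r=\int_r^\tau C_vdv .
\end{equation}
We write $(a,f,c)$ for the values of $(A_r,F_r,C_r)$, and we put
\[
\mathcal D=c(\partial_a-\partial_f)+\sigma^2(f\partial_f)(c\partial_c)+\tfrac12\sigma^2(c\partial_c)^2 .
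\]
The process $F$ is not adapted, so we use the next lemma in place of It\^o's formula.

\begin{lemma}\label{lem_diff}
Let $\rho\in C^1([0,\tau])$ be positive. Let $H\in C^2((0,\infty)^3)$, and suppose that $H$ and its derivatives of order at most two are bounded by a polynomial in $a^{\pm1},f^{\pm1},c^{\pm1}$. Then $r\mapsto\E[H(A_r,F_r,C_r)]$ is $C^1$ on $(0,\tau)$, with derivative
\[
\E\Big[\Big(\mathcal DH+\frac{\rho_r'}{\rho_r}\,c\partial_cH\Big)(A_r,F_r,C_r)\Big].
\]
\end{lemma}

\begin{proof}
Put $Z_r=e^{\sigma B_r}$ and $G_r=F_r/Z_r$. For each $r$, the variable $G_r$ is independent of $(A_r,Z_r)$. Let $\tilde G$ be a copy of the process $G$ that is independent of $B$, and set
\[
\Xi(r_1,r_2,r_3)=\E\big[H(A_{r_1},Z_{r_1}\tilde G_{r_2},\rho_{r_3}Z_{r_1})\big].
\]
Then $\E[H(A_r,F_r,C_r)]=\Xi(r,r,r)$.

The pair $(A,Z)$ is a diffusion with generator $\rho_rz\partial_a+\frac12\sigma^2(z\partial_z)^2$. In terms of the Brownian motion $\hat B_v=B_\tau-B_{\tau-v}$ we have
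\[
G_{\tau-v}=e^{\sigma\hat B_v}\int_0^v\rho_{\tau-v'}e^{-\sigma\hat B_{v'}}dv' .
\]
Hence $v\mapsto G_{\tau-v}$ is a diffusion with generator $\rho_{\tau-v}\partial_x+\frac12\sigma^2(x\partial_x)^2$.

On compact subsets of $(0,\tau)$, the processes $A^{\pm1},Z^{\pm1},G^{\pm1}$ are bounded by $K\exp(2\sigma\sup_{r\le\tau}|B_r|)$, which has moments of all orders. It\^o's formula, applied in $r_1$ and in $r_2$ separately, and differentiation in $r_3$ therefore show that $\Xi$ has continuous partial derivatives on $(0,\tau)^3$. At $(r,r,r)$ they are the expectations of
\[
\big\{c\partial_a+\tfrac12\sigma^2(f\partial_f+c\partial_c)^2\big\}H,\qquad
-\big\{c\partial_f+\tfrac12\sigma^2(f\partial_f)^2\big\}H,\qquad
\frac{\rho'_r}{\rho_r}c\partial_cH ,
\]
evaluated at $(A_r,F_r,C_r)$. Their sum is the asserted derivative.
\end{proof}

Let $\mathcal K$ be the set of $u\in C^2([0,\infty))$ such that $u'$ and $u''$ are bounded, $u'\ge0$, and $xu''(x)+\frac32u'(x)\ge0$ for all $x\ge0$. For $u\in\mathcal K$,
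\begin{equation}\label{cone}
\tfrac32u'(x)+x'u''(x)\ge0,\qquad 0\le x'\le x,
\end{equation}
because the left side is affine in $x'$. Hence $u(v+\cdot)\in\mathcal K$ for $v\ge0$. For the same reason, $U(w+\cdot)\in\mathcal K$ whenever $w>0$, $U\in\mathcal U$ and $R_U\le3/2$. For $q\in(0,1]$ put
\[
\Gamma_q(a,f)=qf\,u'(a+qf)+q^2f^2u''(a+qf).
\]
This is the second derivative of $x\mapsto u(a+e^{-x}f)$ at the point where $e^{-x}=q$. It may be negative, but the next lemma shows that suitable averages of it are not.

\begin{lemma}\label{lem_key}
Let $\zeta,\beta,\xi$ be bounded non-decreasing functions on $[0,\tau]$ with $\zeta,\beta\ge0$. Put $\rho=\zeta e^{-\xi}$ and $\omega=\zeta\beta$. Then for all $u\in\mathcal K$, $q\in(0,1]$ and $\sigma\ge0$,
\begin{equation}\label{key}
\int_0^\tau\omega_r\,\E[\Gamma_q(A_r,F_r)]\,dr\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} We can approximate $\zeta,\beta,\xi$, boundedly and almost everywhere, by smooth non-decreasing functions with $\zeta>0$ and $\beta\ge0$. By averaging $u(v+\cdot)$ over small $v\ge0$ against a smooth density, we can approximate $u'$ and $u''$, boundedly and pointwise, by the derivatives of smooth members of $\mathcal K$ with bounded third derivative. By dominated convergence it suffices to treat such smooth data. For them,
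\begin{equation}\label{weights}
\omega'\ge0,\qquad \omega'\ge\zeta'\beta\ge\omega\rho'/\rho .
\end{equation}

\emph{Step 2: the multiplier.} For $n>0$ define
\[
\psi(n)=\int_0^\infty\frac{e^{-v}}{2n+\sigma^2v}\,dv,\qquad m(n)=2n\psi(n),\qquad k(n)=-n\psi'(n).
\]
Differentiation under the integral sign gives $0\le k\le\psi$. Integration by parts in $v$ gives the first of the following identities, and differentiating it gives the second:
\begin{equation}\label{ode}
\sigma^2k=1-m,\qquad \sigma^2nk'=2nk-m .
\end{equation}
Now set
\[
n=\frac ca+\frac cf,\qquad\theta=\frac f{a+f},\qquad p=qf\,u'(a+qf),\qquad H=-p\,\psi(n).
\]
Since $|\psi^{(j)}(n)|\le j!/(2n^{j+1})$, Lemma \ref{lem_diff} applies to $H$. We claim that
\begin{equation}\label{identity}
\Gamma_q-\mathcal DH=m\theta qf\Big\{\frac32u'+\Big(\frac{1+q}2a+qf\Big)u''\Big\},
\end{equation}
where $u'$ and $u''$ are evaluated at $a+qf$.

To check this, note that $c/a=n\theta$ and $c/f=n(1-\theta)$. Therefore
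\[
c(\partial_a-\partial_f)n=(1-2\theta)n^2,\qquad f\partial_fn=-(1-\theta)n,\qquad c\partial_cn=n .
\]
We also have $f\partial_fp=\Gamma_q$, $c\partial_cH=pk$ and
\[
c(\partial_a-\partial_f)p=-n(1-\theta)\{p-q(1-q)f^2u''\}.
\]
Using \eqref{ode}, we find that the three terms of $\mathcal DH$ are
\begin{align*}
c(\partial_a-\partial_f)H&=\tfrac12m(1-\theta)\{p-q(1-q)f^2u''\}+(1-2\theta)nkp,\\
\sigma^2(f\partial_f)(c\partial_c)H&=(1-m)\Gamma_q-(1-\theta)(2nk-m)p,\\
\tfrac12\sigma^2(c\partial_c)^2H&=\tfrac12(2nk-m)p .
\end{align*}
The multiples of $nkp$ cancel, and the multiples of $mp$ add up to $(1-\frac32\theta)mp$. Since $\Gamma_q=p+q^2f^2u''$, we get
\[
\Gamma_q-\mathcal DH=m\Big\{\tfrac32\theta p+qf^2\big(q+\tfrac12(1-\theta)(1-q)\big)u''\Big\}.
\]
Finally, $f\big(q+\frac12(1-\theta)(1-q)\big)=\theta\big(\frac{1+q}2a+qf\big)$, which proves \eqref{identity}.

Because $q\le1$, \eqref{identity} and \eqref{cone} give $\mathcal DH\le\Gamma_q$.

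\emph{Step 3: integration.} Evaluate all functions at $(A_r,F_r,C_r)$. By Lemma \ref{lem_diff},
\[
\frac d{dr}\big(\omega_r\E[H]\big)=\omega_r\E[\mathcal DH]+\E\Big[p\Big(\frac{\omega_r\rho'_r}{\rho_r}k-\omega'_r\psi\Big)\Big]\le\omega_r\E[\Gamma_q].
\]
Here we used \eqref{weights}, $p\ge0$ and $0\le k\le\psi$. Moreover, $\psi(n)\le1/(2n)\le a/(2c)$, so
\[
\E[|H|]\le\tfrac12\|u'\|_\infty\E[A_rF_r/C_r]\le Kr(\tau-r).
\]
Thus $\omega_r\E[H]$ tends to zero at both ends of $(0,\tau)$, and integration yields \eqref{key}.
\end{proof}

The last lemma of this subsection is an interchange argument of the kind familiar from scheduling theory.

\begin{lemma}\label{lem_sort}
The supremum of
\[
I(\zeta)=\int_0^t\zeta_r\exp\Big(-\int_0^r\big(\mu+\tilde\gamma g(\zeta_v)\big)dv\Big)dr
\]
over deterministic $\zeta\in\mathcal A_t(\varphi)$ equals its supremum over the accelerating schedules in $\mathcal A_t(\varphi)$.
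\end{lemma}

\begin{proof}
By averaging over dyadic subintervals and dominated convergence, we may assume that $\zeta\not\equiv0$ is a step function. Moving the idle periods to the end does not lower $I$, since $\mu\ge0$. The strategy is then a list of volumes $v_i$ sold at speeds $z_i>0$, with $\sum v_i/z_i\le t$. Put $d(z)=(\mu+\tilde\gamma g(z))/z$, and let $z(x)$ be the speed after $x$ shares have been sold. Then
\[
I(\zeta)=\int_0^{\sum v_i}\exp\Big(-\int_0^xd(z(x'))\,dx'\Big)dx .
\]
Let $\bar z=\max z_i$, and replace each $z_i$ by a minimizer of $d$ on $[z_i,\bar z]$, keeping $v_i$ fixed. This neither lengthens the schedule nor lowers $I$. The function $d$ is non-decreasing on the set of new speeds. Listing the pieces in order of increasing speed therefore minimizes the inner integral for every $x$, and the result is an accelerating schedule.
\end{proof}

\subsection{Proof of Theorem \ref{thm_schedule}(i)}

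We use a perturbation formula of the type developed for Poisson processes in \cite{MZ,Last}. We derive the version we need directly.

Fix an accelerating schedule $\zeta$ that ends at $\tau$. Put $u=U(w+\cdot)\in\mathcal K$ and $g_r=g(\zeta_r)$. For a non-decreasing c\`adl\`ag path $\ell$ with $\ell_0=0$, define $A,F,C$ by \eqref{AFC} with
\begin{equation}\label{xi}
\rho=\zeta e^{-\xi},\qquad\xi_r=-\log s+\mu r+\int_0^rg_v\,d\ell_v .
\end{equation}
Set $\Phi(\ell)=\E[u(A_\tau)]$ and $\Phi_r(\ell;x)=\E[u(A_r+e^{-x}F_r)]$ for $x\ge0$. Then $J(\zeta;L)=\E[\Phi(L)]$. With primes denoting derivatives in $x$,
\[
\Phi_r''(\ell;x)=\E[\Gamma_{e^{-x}}(A_r,F_r)].
\]
Since $u',u''$ are bounded and $C_r\le Ke^{\sigma B_r}$, we have $|\Phi_r'|+|\Phi_r''|\le Ke^{-x}$ uniformly in $r$ and $\ell$. For the same reason, $\Phi'_r(\ell;x)$ is Lipschitz in $\ell$ for the total variation norm, uniformly in $r$ and $x$. Let $\gamma_i$ be the drift of $L^i$. It follows that
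\[
\mathcal G^i_r(\ell)=\gamma_ig_r\Phi_r'(\ell;0)+\int\big\{\Phi_r(\ell;g_rz)-\Phi_r(\ell;0)\big\}\nu_i(dz),\qquad i=0,1,
\]
is bounded and Lipschitz in $\ell$, uniformly in $r$.

Let $\Lambda$ be a copy of $(L^i_{\varepsilon r})_r$ independent of $B$, and put $\pi_r=\int_0^rg_vd\Lambda_v$. The proceeds under the path $\ell+\Lambda_{\cdot\wedge r}$ are
\[
\Pi_r=\int_0^rC_ve^{-\pi_v}dv+e^{-\pi_r}F_r,\qquad\text{so that}\qquad d\Pi_r=F_r\,d(e^{-\pi_r}).
\]
Condition on $B$, apply the change-of-variables formula to $u(\Pi_r)$, and compensate the jumps. This gives
\begin{equation}\label{perturb}
\E[\Phi(\ell+\Lambda)]-\Phi(\ell)=\varepsilon\int_0^\tau\E\big[\mathcal G^i_r(\ell+\Lambda_{\cdot\wedge r})\big]dr .
\end{equation}

Take $L^0$ and $L^1$ independent, and put $L^{\alpha_0,\alpha_1}_r=L^0_{\alpha_0r}+L^1_{\alpha_1r}$ for $\alpha_0,\alpha_1\ge0$. In law, raising $\alpha_i$ by $\varepsilon$ amounts to adding an independent copy of $\Lambda$, whose expected total variation is $O(\varepsilon)$. By \eqref{perturb}, the function $\E[\Phi(L^{\alpha_0,\alpha_1})]$ is therefore $C^1$ in $(\alpha_0,\alpha_1)$, with partial derivatives $\int_0^\tau\E[\mathcal G_r^i(L^{\alpha_0,\alpha_1})]dr$. Hence
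\begin{equation}\label{interp}
J(\zeta;L^1)-J(\zeta;L^0)=\int_0^1\E\Big[\int_0^\tau(\mathcal G^1_r-\mathcal G^0_r)(L^{1-\alpha,\alpha})\,dr\Big]d\alpha .
\end{equation}

By Taylor's formula,
\[
\mathcal G^i_r(\ell)=\E[L^i_1]\,g_r\Phi_r'(\ell;0)+\int_0^\infty\Phi_r''(\ell;x)\int(g_rz-x)^+\nu_i(dz)\,dx .
\]
The first term does not depend on $i$. By Fubini's theorem,
\begin{equation}\label{gap}
\int_0^\tau(\mathcal G^1_r-\mathcal G^0_r)(\ell)\,dr=\int_0^\infty\!\!\int_0^\tau\zeta_r\beta_r(x)\,\E[\Gamma_{e^{-x}}(A_r,F_r)]\,dr\,dx,
\end{equation}
where
\[
\beta_r(x)=\frac{g(\zeta_r)}{\zeta_r}\,\Delta\Big(\frac x{g(\zeta_r)}\Big)\quad\text{if }g(\zeta_r)>0,\qquad\beta_r(x)=0\quad\text{otherwise}.
\]

In case (b), $\beta_r(x)$ is non-negative and constant in $r$. In case (a), the function
\[
\Delta(x)=\int_x^\infty\{\nu_1((v,\infty))-\nu_0((v,\infty))\}dv
\]
is bounded, non-negative and non-increasing, while $g(\zeta)$ and $g(\zeta)/\zeta$ are non-decreasing. So in both cases $r\mapsto\beta_r(x)$ is bounded, non-negative and non-decreasing. Since $\mu\ge0$, the function $\xi$ in \eqref{xi} is non-decreasing. Lemma \ref{lem_key} shows that \eqref{gap} is non-negative for every $\ell$, and \eqref{interp} completes the proof. \qed

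\subsection{Proofs of Theorem \ref{thm_small} and Theorem \ref{thm_schedule}(ii)}

Take the initial state \eqref{small}. Let $Q_r=\varphi_rS_r$ and $Y_r=W_r+Q_r$. Then $Y_0=y$, $Y_r\ge w$ and $dY_r=\varphi_rdS_r$. Put
\begin{align}
\mathcal R_r={}&Y_rU'(Y_r)\,\kappa(Y_r,Q_r/Y_r,\zeta_r)\notag\\
={}&(\tilde\mu+\gamma g(\zeta_r))Q_rU'(Y_r)-\tfrac12\sigma^2Q_r^2U''(Y_r)\label{rate}\\
&+\int\!\!\int_{e^{-g(\zeta_r)z}}^1Q_rU'(W_r+vQ_r)\,dv\,\nu(dz).\notag
\end{align}
It\^o's formula gives, for every stopping time $T\le t$,
\begin{equation}\label{ito}
U(y)-\E[U(Y_T)]=\E\Big[\int_0^T\mathcal R_r\,dr\Big].
\end{equation}
The local martingale terms are martingales, because $\zeta$ is bounded, $U'$ is bounded on $[w,\infty)$ and $Q_r\le ye^{\sigma B_r}$.

We write $\vartheta_r=\theta_0\varphi_r/\varepsilon$ and $\kappa_*(\theta)=\inf_{\zeta>0}\kappa(y,\theta,\zeta)/\zeta$. If $|\log(S_v/s)|\le\varrho$ for all $v\le r$, then
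\begin{equation}\label{band}
e^{-\varrho}y\vartheta_r\le Q_r\le e^{\varrho}y\vartheta_r,\qquad
e^{-\varrho}y(1-\vartheta_r)\le W_r\le e^{\varrho}y(1-\vartheta_r).
\end{equation}
Theorem \ref{thm_small}(i) follows from the next two propositions.

\begin{proposition}\label{prop_lower}
Let $\mu,\sigma\ge0$, and let $z$ be a positive step function on $[0,\theta_0]$. The deterministic strategy that sells at speed $z(\vartheta_r)$ until no shares remain satisfies
\begin{equation}\label{fixed}
J(\zeta;L)=U(y)-\varepsilon\frac{yU'(y)}{\theta_0}\int_0^{\theta_0}\frac{\kappa(y,\theta,z(\theta))}{z(\theta)}d\theta+o(\varepsilon).
\end{equation}
If $\tilde\mu\ge0$, then
\[
\limsup_{\varepsilon\downarrow0}\frac{U(y)-V_t}\varepsilon\le\frac{yU'(y)}{\theta_0}\int_0^{\theta_0}\kappa_*(\theta)d\theta .
\]
\end{proposition}

\begin{proof}
We take the left-continuous version of the strategy. It ends at a time $\tau=O(\varepsilon)$, so it is admissible for small $\varepsilon$, and $W_t=Y_\tau$. Let $T=\tau\wedge\inf\{r:|B_r|\ge1\}$. Then $P(T<\tau)=o(\varepsilon^2)$. As $U(Y_T)$ and $U(Y_\tau)$ are bounded in $L^2$, their expectations differ by $o(\varepsilon)$. Up to time $T$, the rate $\mathcal R_r$ is bounded uniformly in $\varepsilon$. Almost surely, $T=\tau$ for small $\varepsilon$ and $\sup_{r\le\tau}|\log(S_r/s)|\to0$. Substitute $\theta=\vartheta_r$ in \eqref{ito}. Then \eqref{band} and bounded convergence give \eqref{fixed}.

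Now let $\tilde\mu\ge0$, so that $\kappa\ge0$, and let $(z_j)$ enumerate the positive rationals. The functions $\min_{j\le N}\kappa(y,\theta,z_j)/z_j$ decrease to $\kappa_*(\theta)$. By continuity in $\theta$, each of them is a uniform limit of functions $\kappa(y,\theta,z(\theta))/z(\theta)$ with $z$ a step function. This proves the second assertion.
\end{proof}

\begin{proposition}\label{prop_upper}
If $\tilde\mu\ge0$ and $\tilde\mu+\sigma^2R>0$, then
\[
\liminf_{\varepsilon\downarrow0}\frac{U(y)-V_t}\varepsilon\ge\frac{yU'(y)}{\theta_0}\int_0^{\theta_0}\kappa_*(\theta)d\theta .
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop_lower}, it suffices to consider strategies with $U(y)-J(\zeta;L)\le K_0\varepsilon$, for a fixed $K_0$. All estimates below are uniform over such strategies. Fix $\eta\in(0,1)$ and $\theta_1\in(0,\theta_0)$. For $\varrho>0$ let
\[
T=t\wedge\inf\{r:\vartheta_r\le\theta_1\ \text{or}\ |\log(S_r/s)|\ge\varrho\}.
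\]

Every term of \eqref{rate} is non-negative. The function $\log U'$ is uniformly continuous on compact subsets of $(0,\infty)$, and $U''$ is continuous at $y$. Comparing the terms one by one by means of \eqref{band}, we can choose $\varrho$, independently of $\varepsilon$ and of the strategy, so that
\[
\mathcal R_r\ge(1-\eta)\,yU'(y)\,\kappa(y,\vartheta_r,\zeta_r),\qquad r<T .
\]
(If $U''(y)=0$, the comparison of the second-order terms is trivial.) Since $W_t\le Y_t$ and $\mathcal R\ge0$, formula \eqref{ito} at time $t$ gives
\begin{equation}\label{loss}
K_0\varepsilon\ge U(y)-J(\zeta;L)\ge(1-\eta)\,yU'(y)\,\E\Big[\int_0^T\kappa(y,\vartheta_r,\zeta_r)dr\Big].
\end{equation}

Let $\Psi(x)=\gamma x+\int(1-e^{-xz})\nu(dz)$. By the concavity of $U$,
\[
\kappa(y,\theta,\zeta)\ge\tilde\mu\theta_1+\tfrac12\sigma^2R\theta_1^2+\theta_1\Psi(g(\zeta)),\qquad\theta\ge\theta_1 .
\]
Hence \eqref{loss} implies that $\E[T]$ and $\E[\int_0^T\Psi(g(\zeta_r))dr]$ are $O(\varepsilon)$. With $\pi_r=\int_0^rg(\zeta_v)dL_v$, it follows that
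\[
\E[B_T^2]=O(\varepsilon),\qquad\E[1-e^{-\pi_T}]=\E\Big[\int_0^Te^{-\pi_r}\Psi(g(\zeta_r))dr\Big]=O(\varepsilon).
\]
Thus $T$ and $\log(S_T/s)$ tend to zero in probability. By the definition of $T$ and the right-continuity of $S$, we obtain $P(\vartheta_T=\theta_1)\to1$. On this event,
\[
\int_0^T\kappa(y,\vartheta_r,\zeta_r)dr\ge\int_0^T\kappa_*(\vartheta_r)\zeta_rdr=\frac\varepsilon{\theta_0}\int_{\theta_1}^{\theta_0}\kappa_*(\theta)d\theta .
\]
Insert this in \eqref{loss}. Let $\varepsilon\downarrow0$, and then let $\eta,\theta_1\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_small}(ii)]
Write $\kappa^\delta(\theta,\zeta)$ for the cost rate of $L^{(\delta)}$ at the fixed $y$. Then $\kappa^0=\theta(\lambda(\theta)+\tilde\gamma g(\zeta))$ and $\kappa^0-\kappa^\delta=\int j(\theta,\delta g(\zeta)z)\nu(dz)$, where
\[
j(\theta,x)=\theta x-\frac{U(y)-U(y(1-\theta+\theta e^{-x}))}{yU'(y)} .
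\]
By Taylor's formula, $j(\theta,x)/x^2$ is bounded on $[0,\theta_0]\times(0,\infty)$. It tends to $\frac12\theta(1-R\theta)$ as $x\downarrow0$, uniformly in $\theta$. Consequently, for each $M$,
\begin{equation}\label{second}
\frac{\kappa^0(\theta,\zeta)-\kappa^\delta(\theta,\zeta)}{\delta^2\zeta}\longrightarrow e(\theta,\zeta):=\frac{\|\nu\|_2^2}2\,\frac{g(\zeta)^2}\zeta\,\theta(1-R\theta)
\end{equation}
as $\delta\downarrow0$, boundedly and uniformly on $[0,\theta_0]\times(0,M]$.

For $\delta\le1/2$ we have $\kappa^\delta(\theta,\zeta)\ge\frac12\theta\tilde\gamma g(\zeta)$ and $\kappa^\delta(\theta,1)\le K\theta$. Since $g(\zeta)/\zeta\to\infty$, the infimum defining $\kappa^\delta_*(\theta)$ may be restricted to $\zeta\le M$, with $M$ independent of $\theta$ and $\delta$.

Fix $\theta>0$. The function $\zeta h(\zeta)-g(\zeta)$ increases continuously and strictly from $0$ to $\infty$. So $\kappa^0/\zeta$ is strictly decreasing to the left of $\hat\zeta(\theta)$ and strictly increasing to its right. Choose $\zeta^\delta\le M$ at which $\kappa^\delta/\zeta$ is within $\delta^3$ of its infimum. By \eqref{second}, $\zeta^\delta\to\hat\zeta(\theta)$. Evaluating \eqref{second} at $\hat\zeta(\theta)$ and at $\zeta^\delta$ gives matching lower and upper bounds, so
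\[
\delta^{-2}\big(\kappa^0_*(\theta)-\kappa_*^\delta(\theta)\big)\longrightarrow e(\theta,\hat\zeta(\theta)),
\]
boundedly in $\theta$. Integrating and using part (i), we obtain \eqref{double}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_schedule}(ii)]
Let $R=R_U(y)>3/2$. Choose $\theta_0<1$ with $R\theta_0>3/2$, a speed $z>0$ with $g(z)>0$, and any noise with $\nu\ne0$. Let $\zeta$ be the TWAP schedule that sells $\varepsilon$ shares at speed $z$. The limits \eqref{fixed} and \eqref{second} hold for all $\mu,\sigma\ge0$ and all MI functions. They give
\[
\lim_{\delta\downarrow0}\lim_{\varepsilon\downarrow0}\frac{J(\zeta;L^{(\delta)})-J(\zeta;\bar L)}{\varepsilon\delta^2}
=\frac{yU'(y)\|\nu\|_2^2\,g(z)^2\theta_0}{2z}\Big(\frac12-\frac{R\theta_0}3\Big)<0 .
\]
It remains to take $\delta$ small and then $\varepsilon$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm_value}}

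\emph{(ii) implies (i) when $\sigma=0$.} Under $\bar L$, the proceeds of any strategy are $sI(\zeta)$ path by path. By Lemma \ref{lem_sort}, $\bar V_t$ is the supremum of $J(\zeta;\bar L)$ over accelerating schedules. For each of them, Theorem \ref{thm_schedule}(i) gives $J(\zeta;\bar L)\le J(\zeta;L)\le V_t$.

\emph{(ii) implies (i) when $\sigma>0$.} Here $R_U\le1$, so $x\mapsto U(e^x)$ is convex. Let $\zeta$ be admissible for $\bar V_t$, with price $\bar S$ and cash $\bar W$. It is also admissible for $V_t$, with price $\bar S_re^{N_r}$, where $N_r=\int_0^rg(\zeta_v)d(\bar L-L)_v$. We use the convexity just noted, and then Jensen's inequality for the probability measure $(w\delta_0(dr)+\zeta_r\bar S_rdr)/\bar W_t$:
\begin{align*}
U(W_t)-U(\bar W_t)&\ge\bar W_tU'(\bar W_t)\log(W_t/\bar W_t)\\
&\ge U'(\bar W_t)\int_0^t\zeta_r\bar S_rN_r\,dr .
\end{align*}
The last expression is integrable, and its conditional mean given $B$ is zero. Hence $J(\zeta;\bar L)\le J(\zeta;L)\le V_t$.

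\emph{(i) implies (ii).} Suppose that $R=R_U(y)>R^*$, and choose $\theta_0<1$ with $R\theta_0>R^*$. Since $\mu>0$ and $\tilde\mu\ge0$, we have $\tilde\mu+\sigma^2R>0$. Fix a noise with $\nu\ne0$ and $\tilde\gamma=1$. It suffices to find a strictly increasing unbounded $h$ for which the integral in \eqref{double} is negative.

If $\sigma=0$, then $\hat\zeta$ is constant and $\int_0^{\theta_0}\theta(1-R\theta)d\theta<0$, so every such $h$ will do.

If $\sigma>0$, put $\lambda_1=\lambda(1/R)>0$ and, for $n\in\mathbb N$,
\[
h(\zeta)=2\lambda_1\min\{\zeta,1\}+n^{-1}\log\max\{\zeta,1\}.
\]
Then $\zeta h(\zeta)-g(\zeta)$ equals $\lambda_1\zeta^2$ for $\zeta\le1$ and $\lambda_1+(\zeta-1)/n$ for $\zeta\ge1$. For $\theta\le1/R$ we have $\hat\zeta(\theta)\le1$, so this part of the integral is finite and independent of $n$. For $1/R<\theta\le\theta_0$ the integrand is negative, and
\[
\frac{g(\hat\zeta(\theta))^2}{\hat\zeta(\theta)}\ge\lambda_1^2\hat\zeta(\theta)=\lambda_1^2\big\{1+n(\lambda(\theta)-\lambda_1)\big\}.
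\]
Since $\lambda(\theta)>\lambda_1$ there, the integral tends to $-\infty$ as $n\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm_convex}}

Take $\tau=1$ and $\rho\equiv1$ in \eqref{AFC}. By scaling, $M_T$ has the law of $A_1^{-1/2}$ with $\sigma=\sqrt T$. For $u\in\mathcal K$, Gaussian integration by parts and Lemma \ref{lem_key} give
\begin{align*}
\frac d{d\sigma}\E[u(A_1)]&=\int_0^1\E[B_vC_vu'(A_1)]dv\\
&=\sigma\int_0^1\!\!\int_0^v\E\big[C_v\{u'(A_1)+F_ru''(A_1)\}\big]dr\,dv\\
&=\sigma\int_0^1\E[\Gamma_1(A_r,F_r)]dr\ \ge\ 0 .
\end{align*}
Let $\chi$ be smooth, convex and non-increasing on $\mathbb R$, with bounded derivative. For $w>0$, the function $u(x)=\chi((w+x)^{-1/2})$ satisfies $u'\ge0$ and
\[
(w+x)u''(x)+\tfrac32u'(x)=\tfrac14(w+x)^{-2}\chi''((w+x)^{-1/2})\ge0 .
\]
Hence $u\in\mathcal K$. Letting $w\downarrow0$, we see that $\E[\chi(M_T)]$ is non-decreasing in $T$. By approximation, so is $\E[(x-M_T)^+]$ for every $x$.

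Bougerol's identity \cite{Bou} states that, for fixed $T$, $\sinh B_T$ has the law of $(\int_0^Te^{2B_r}dr)^{1/2}$ times an independent standard normal variable. Comparing the densities at zero and rescaling gives $\E[M_T]=1$ for all $T$. Equal means and ordered values of $\E[(x-M_T)^+]$ for all $x$ characterize the convex order. \qed

\subsection{Proof of Proposition \ref{prop_drift}}

Let $L_r=r+5N_r$, where $N$ is a Poisson process of rate $1/5$, so that $\tilde\gamma=2$. For $\varepsilon>0$ let $g(\zeta)=\varepsilon\zeta+((\zeta-1)^+)^2$. Choose a Lipschitz function $b$ with values in $[-1,0]$ that equals $0$ on $[-2\varepsilon,\infty)$ and $-1$ on $(-\infty,-5\varepsilon/2]$. Under $\bar L$, selling at unit speed yields proceeds of at least $e^{-2\varepsilon}$.

Suppose that $V_1\ge\bar V_1$ for every $\varepsilon$. The price is non-increasing, so the proceeds never exceed $1$. Along some sequence $\varepsilon\to0$ there are therefore strategies whose proceeds under $L$ tend to $1$ almost surely. In particular, $\int_0^1\zeta_rdr\to1$.

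For $\eta\in(0,1)$ let $T$ be the first time at which $\eta$ shares remain. The proceeds are at most $1-\eta+\eta S_T$, so $S_T\to1$. This forces $\int_0^T((\zeta_r-1)^+)^2dr\to0$, and hence $\limsup\int_0^1(\zeta_r-1)^+dr\le\eta$. As $\eta$ is arbitrary, $\zeta\to1$ in $L^1([0,1])$ almost surely.

Since $\zeta$ is predictable, the expected number of jumps of $N$ at times when $\zeta_r<1/2$ tends to zero. So, with probability tending to $1-e^{-1/10}$, some jump in $[0,1/2]$ occurs while $\zeta_r\ge1/2$. Such a jump takes $X$ into $(-\infty,-5\varepsilon/2]$, and then $X\le-1/4$ on $[3/4,1]$. The number of shares sold in that interval tends to $1/4$. This contradicts the convergence of the proceeds to $1$. \qed

\section{Concluding Remarks}\label{sec_end}

In a Black--Scholes market with non-positive log drift, relative risk aversion $3/2$ is the exact limit up to which noise in MI never hurts an accelerating schedule. When the unaffected price is a non-constant supermartingale, the limit for an optimizing trader is also $3/2$ if MI is her only risk, and it falls to $1$ if there is price risk.

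The value $1$ is a worst case over MI functions, and we have not determined the threshold for a fixed $g$ when $\sigma>0$. For quadratic MI and a martingale price, Theorems \ref{thm_value} and \ref{thm_small} place it between $1$ and $9/7$. It would also be interesting to construct explicitly a martingale with the one-dimensional distributions of $(M_T)_T$, as was done for the arithmetic average in \cite{BY}.

\end{document}
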